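\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Seed Minimization with Cumulative Activation:\\ The Optimal Exponent Is One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cumulative activation model, a user adopts a product when the probability that a cascade reaches her is at least her threshold. The seed minimization problem (SM-CA) asks for the fewest seeds that activate $\eta$ users of a target set $U$. Shan, Chen, Li, Sun and Zhang gave a logarithmic bicriteria approximation for the case in which every user must be activated; it may miss the thresholds by $\eps$ in total. For smaller $\eta$ they gave heuristics, and a lower bound conditional on the hardness of densest $k$-subgraph.

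We extend their guarantee to every $\eta$. With the same total error $\eps$, our algorithm has ratio
\[
\ln(|U|/\eps)+O\bigl(1+q^{1/3}\ln^{2/3}(2|U|/\eps)\bigr),\qquad q=|U|-\eta .
\]
We also prove that the exponent $1/3$ is optimal. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $|U|^{1/3-\delta}$, even if it may fall short of both the thresholds and $\eta$ by any constant factor. The exponent of $q$ remains optimal when all $n$ nodes are targets. Some error in the thresholds is unavoidable, since without it an $n^{1-\delta}$-approximation is \#P-hard.
\end{abstract}

\section{Introduction}

A customer often has to hear about a product several times before buying it. Shan, Chen, Li, Sun and Zhang \cite{shan} capture this in the \emph{cumulative activation} model. Many messages spread from one seed set $S$, each by an independent cascade \cite{kkt}. A user $u$ receives a fraction $P_u(S)$ of them, and adopts the product if $P_u(S)$ reaches her threshold $\tau_u$.

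Suppose that a company needs $\eta$ adoptions within a target audience $U$ and wants to use few seeds. This is \emph{seed minimization with cumulative activation} (SM-CA). We write $q=|U|-\eta$ for the number of targets that may be left out, and $\Theta=\sum_{u\in U}\tau_u$.

The approximation theorem of \cite{shan} treats the case in which all $n$ nodes must adopt, so that $q=0$. A greedy algorithm then misses the thresholds by at most $\eps$ in total, and its ratio is $(1+\phi)(1+\ln(\Theta/\eps))$ for any $\phi>0$. When $q>0$, an algorithm must also decide which targets to give up, and the submodular surrogate behind that theorem no longer describes the feasible sets. For this case \cite{shan} has no approximation guarantee. It shows that a ratio of $n^{\delta/2}/\sqrt6$ is impossible, provided that densest $k$-subgraph cannot be approximated within $n^{\delta}$.

We determine how the best ratio grows with $q$. Our algorithm first runs a greedy procedure on a logarithmic potential whose scale changes at every step. This leaves only $\tilde O(q)$ targets unfinished. It then buys nodes that help many unfinished targets. When there is no such node, it guesses one optimal seed and concentrates on the targets helped by that seed.

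For the lower bound we encode a formula by a network with about $k^3$ targets. If the formula is satisfiable, $k$ seeds activate about $k^2$ targets. Otherwise almost $k^2$ seeds are needed, which is nearly the cost of seeding the targets themselves. The main step is an agreement lemma for long lists of partial assignments, which we prove using the entropy of a random walk.

Our contributions are as follows.
\begin{itemize}
\item[(a)] For every $\eta$, we obtain total error $\eps$ with ratio $\ln(\Theta/\eps)+O(1+q^{1/3}\ln^{2/3}(2|U|/\eps))$ (Theorem~\ref{thm:alg}). The number $\eta$ is not relaxed. At $q=0$ this recovers the bound of \cite{shan} up to an additive constant.
\item[(b)] Under the randomized Exponential Time Hypothesis (ETH), the exponent $1/3$ cannot be lowered, either in terms of $|U|$ or in terms of $q$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:all}).
\item[(c)] If the thresholds must be met exactly, a short reduction rules out ratio $n^{1-\delta}$ assuming only $\mathrm P\ne\mathrm{NP}$ (Theorem~\ref{thm:exact}). So the bicriteria form of (a) is necessary.
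\end{itemize}

\subsection{Related Work}

Kempe, Kleinberg and Tardos \cite{kkt} proved that activation probabilities in the independent cascade model are submodular. Goyal et al.\ \cite{goyal} gave a logarithmic bicriteria algorithm for reaching a prescribed expected spread, and the algorithm of \cite{shan} applies their analysis to $\sum_u\min\{P_u(S),\tau_u\}$.

Several covering problems also ask to satisfy only some of the constraints. For partial set multi-cover, Shi et al.\ \cite{shi} give an algorithm that relaxes the number of covered elements. Ran et al.\ \cite{ran} obtain, without relaxation, a ratio of roughly the square root of the number of elements. For minimum $k$-union with $m$ sets, Chlamt\'a\v{c}, Dinitz and Makarychev \cite{cdm} obtain ratio $O(m^{1/4+\delta})$, and show that it is tight under a hypergraph Dense versus Random conjecture.

The closest algorithmic work is by Chlamt\'a\v{c}, Makarychev and Vakilian \cite{cmv}. They obtain ratio $\tilde O(m^{1/3})$ for red-blue set cover with $m$ sets. They also obtain $\tilde O(N^{1/3})$ for minimum satisfying assignments of depth-four monotone circuits, where $N$ counts all gates and variables. We take from \cite{cdm,cmv} the plan of buying high-degree elements and then guessing one element of the optimum. Our version works for monotone submodular constraints and uses no linear programming, and the polynomial part of its ratio depends only on $q$.

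On the hardness side, the ETH bound of Manurangsi \cite{man17} for densest $k$-subgraph gives only a subpolynomial factor through the reduction of \cite{shan}. Our reduction starts from that of Dinur and Manurangsi \cite{dm} for 2-CSPs. We use their partial assignments on random blocks, and their observation that two assignments with many common consistent neighbors nearly agree. Their agreement theorem concerns one assignment for each of $k$ blocks, whereas we must allow almost $k$ assignments per block. Checks on several blocks whose analysis needs only one agreeing pair go back to Feige \cite{feige}; Manurangsi \cite{man20} combined them with random blocks and alphabet reduction. Lemma~\ref{lem:linked} is in the spirit of results on small clique subdivisions \cite{kp}, and its proof uses the classical idea of entropy increments of a random walk \cite{kv}.

\emph{Paper organization.} Section~\ref{sec:model} gives the definitions. Section~\ref{sec:exact} treats exact thresholds, Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:hard} proves the matching lower bound. Section~\ref{sec:im} draws a consequence for influence maximization, and Section~\ref{sec:end} concludes.

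\section{Model and Problem Definitions}\label{sec:model}

A network is a directed graph $G=(V,E)$ with $n$ nodes and a rational probability $p_e$ on each edge. A \emph{live-edge graph} keeps each edge $e$ independently with probability $p_e$. For $S\subseteq V$, let $P_u(S)$ be the probability that $u$ is reachable from $S$ in the live-edge graph. Thus $P_u(S)=1$ for $u\in S$. We write $S+v=S\cup\{v\}$, $x^+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$.

\begin{definition}[SM-CA and IM-CA \cite{shan}]
We are given a network, targets $U\subseteq V$, and rational thresholds $\tau_u\in(0,1]$ for $u\in U$. Let $\rho_U(S)$ be the number of $u\in U$ with $P_u(S)\ge\tau_u$. In SM-CA we are also given an integer $1\le\eta\le|U|$. A set $S\subseteq V$ is \emph{feasible} if $\rho_U(S)\ge\eta$, and $\OPT$ is the least size of a feasible set. In IM-CA we are given a budget $k\ge1$ instead, and we maximize $\rho_U(S)$ subject to $|S|\le k$.
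\end{definition}

\begin{definition}[$\eps$-feasibility]
A set $S$ is \emph{$\eps$-feasible} if some $W\subseteq U$ with $|W|=\eta$ satisfies
\[
\sum_{u\in W}(\tau_u-P_u(S))^+\le\eps .
\]
\end{definition}

For $\eta=n$ this reads $\sum_u\min\{P_u(S),\tau_u\}\ge\Theta-\eps$, which is the relaxation used in \cite{shan}. All ratios are measured against $\OPT$, the optimum without relaxation. Note that $1\le\OPT\le\eta$.

\emph{Randomized ETH} is the assumption that no bounded-error algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$ (see \cite{ipz}).

\section{Algorithms and Hardness Results}

\subsection{SM-CA with exact thresholds}\label{sec:exact}

We first show why $\eps$ is needed. The proof amplifies the difficulty of evaluating a single activation probability.

\begin{theorem}\label{thm:exact}
Fix $0<\delta<1$ and an integer $q\ge0$. Suppose that a polynomial-time algorithm finds a feasible set of size at most $n^{1-\delta}\OPT$ on all instances with $U=V$ and $\eta=n-q$. Then $\mathrm P=\mathrm P^{\#\mathrm P}$, and in particular $\mathrm P=\mathrm{NP}$.
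\end{theorem}

\begin{proof}
Let $G_0$ be a directed graph with $n_0$ nodes and $m_0$ edges, all of probability $1/2$, and let $s\ne t$ be two nodes. Computing the probability $\pi$ that $s$ reaches $t$ is \#P-hard \cite{valiant}. We may assume that no edge enters $s$ and that $s$ has a path to every node.

Given $\tau\in(0,1]$, take $J=(n_0+q)^{\lceil1/\delta\rceil}$ copies of $G_0$, identify their copies of $s$, and add $q$ isolated nodes. Give threshold $\tau$ to the copies of $t$ and threshold $2^{-n_0}$ to all other nodes. If $\pi\ge\tau$, then $\{s\}$ is feasible.

Suppose that $\pi<\tau$. A copy of $t$ is then activated only if its copy of $G_0$ contains a seed other than $s$. An isolated node is activated only if it is a seed. A feasible set activates at least $J$ of these $J+q$ nodes, so it has at least $J$ seeds.

Since $n\le J(n_0+q)$, we have $n^{1-\delta}<J$. The size of the output therefore tells whether $\pi\ge\tau$. As $\pi$ is a multiple of $2^{-m_0}$, binary search determines it.
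\end{proof}

\subsection{An algorithm for SM-CA with arbitrary $\eta$}\label{sec:alg}

Let $0<\eps\le\min\{1,\Theta\}$. Fix an optimal set $S^*$ and a set $U^*$ of exactly $\eta$ targets that it activates.

We begin by sampling. Put $\xi=\eps/(4|U|)$ and draw $\lceil2n/\xi^2\rceil$ independent live-edge graphs. Let $\hat P_u(S)$ be the fraction of them in which $S$ reaches $u$. The \emph{deficit} of $u$ is
\[
d_u(S)=(\tau_u-\xi-\hat P_u(S))^+ .
\]
It is nonincreasing in $S$, is at most $\tau_u$, and is zero when $u\in S$.

\begin{lemma}\label{lem:sample}
With probability at least $1-2^{-n}$, the following hold for all $S\subseteq V$. If the $\eta$ smallest deficits at $S$ sum to at most $\eps/2$, then $S$ is $\eps$-feasible. Moreover,
\begin{equation}\label{eq:key}
\sum_{v\in S^*}\bigl(d_u(S)-d_u(S+v)\bigr)\ge d_u(S)\qquad\text{for all }u\in U^*.
\end{equation}
\end{lemma}

\begin{proof}
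By Hoeffding's inequality, $|\hat P_u(S)-P_u(S)|\le\xi$ for all $u$ and $S$, except with probability $n2^n\cdot2e^{-4n}\le2^{-n}$. Then $(\tau_u-P_u(S))^+\le d_u(S)+2\xi$, which gives the first claim. Also $d_u(S^*)=0$ for $u\in U^*$. The function $\hat P_u$ is a coverage function, so it is monotone and submodular, and so is its minimum with a constant. Hence $-d_u$ is submodular, and the left side of \eqref{eq:key} is at least $d_u(S)-d_u(S\cup S^*)=d_u(S)$.
\end{proof}

We assume this event from now on. Let $\Lambda$ be the least positive integer such that
\begin{equation}\label{eq:Lambda}
e^{\Lambda}\ge4\Theta(1+q\Lambda)/\eps .
\end{equation}
Then $\Lambda\ge2$. For a guess $k$ of $\OPT$, define
\[
\lambda=\Theta e^{-\Lambda},\qquad R=(q\Lambda^2)^{1/3},\qquad
\Psi_i(S)=\sum_{u\in U}\ln\bigl(1+e^{i/k}d_u(S)/\Theta\bigr),
\]
and, if $q\ge1$, put $\Delta=q\Lambda/(kR)$.

A target $u$ is \emph{open} at $S$ if $d_u(S)>\lambda$, and \emph{closed} otherwise. Let $g(S)$ be $\eta$ minus the number of closed targets. The \emph{relative gain} of $v$ for an open target $u$ is
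\[
a_u(v\mid S)=1-d_u(S+v)/d_u(S)\in[0,1].
\]
For closed $u$ we put $a_u(v\mid S)=0$. As usual, we state the algorithm with real arithmetic.

\begin{algo}[for a guess $k$]\label{alg}\leavevmode
\begin{enumerate}
\item Start with $S=\emptyset$. For $i=1,\dots,k\Lambda$, add a node $v\in V$ minimizing $\Psi_i(S+v)$. If $q=0$, return $S$.
\item While $g(S)>kR$, do the following.
\begin{enumerate}
\item If some $v$ has $\sum_{u\in U}a_u(v\mid S)\ge\Delta$, add $v$ to $S$.
\item Otherwise let $g=g(S)$, and run one \emph{trial} for each $z\in V$. The trial fixes the weights $w_u=a_u(z\mid S)$ and starts from $S'=S$. It makes $\lceil4k^2\Lambda\Delta/g\rceil$ steps, each adding to $S'$ a node $v$ that maximizes $\sum_u w_u\,a_u(v\mid S')$.

If some trial ends with $g(S')\le g-g/(2k)$, replace $S$ by one such $S'$. If none does, reject the guess.
\end{enumerate}
\item Add $g(S)^+$ open targets to $S$, and return $S$.
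\end{enumerate}
\end{algo}

In the next three lemmas, $k=\OPT$.

\begin{lemma}\label{lem:first}
The set $S_1$ obtained in step 1 satisfies $\sum_{u\in U}\ln(1+d_u(S_1)/\lambda)\le1+q\Lambda$.
\end{lemma}

\begin{proof}
We have $\Psi_0(\emptyset)\le\sum_u\tau_u/\Theta=1$. Let $S$ be the set before iteration $i$, and choose $v$ uniformly from $S^*$. For $u\in U^*$, inequality \eqref{eq:key} gives
\[
\mathbb E\,d_u(S+v)\le(1-1/k)\,d_u(S)\le e^{-1/k}d_u(S).
\]
By concavity, the expected term of $u$ in $\Psi_i(S+v)$ is at most its term in $\Psi_{i-1}(S)$. Each of the other $q$ terms grows by at most $1/k$. So the best node $v$ has $\Psi_i(S+v)\le\Psi_{i-1}(S)+q/k$. Summing over $i$ gives $\Psi_{k\Lambda}(S_1)\le1+q\Lambda$, which is the claim.
\end{proof}

Now let $q\ge1$. Define $\varphi_u(S)=1+\ln(d_u(S)/\lambda)$ if $u$ is open, and $\varphi_u(S)=0$ if $u$ is closed.

\begin{lemma}\label{lem:pot}
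For all $u,v,S$ we have $0\le\varphi_u(S)\le2\Lambda$ and $\varphi_u(S)-\varphi_u(S+v)\ge a_u(v\mid S)$. Moreover, $\sum_u\varphi_u(S_1)\le4q\Lambda$.
\end{lemma}

\begin{proof}
The first bound follows from $d_u\le\Theta$. For the second, let $u$ be open and write $a=a_u(v\mid S)$. If $u$ stays open, $\varphi_u$ drops by $-\ln(1-a)\ge a$. If $u$ closes, it drops by at least $1\ge a$. Finally, $1+\ln x\le\frac52\ln(1+x)$ for $x\ge1$. So Lemma~\ref{lem:first} and $q\Lambda\ge2$ give $\sum_u\varphi_u(S_1)\le\frac52(1+q\Lambda)\le4q\Lambda$.
\end{proof}

\begin{lemma}\label{lem:second}
Step 2 does not reject, and it adds at most $13kR$ nodes.
\end{lemma}

\begin{proof}
Each use of step 2(a) lowers $\sum_u\varphi_u$ by at least $\Delta$. Hence it is used at most $4q\Lambda/\Delta=4kR$ times.

Consider a use of step 2(b). By \eqref{eq:key}, for every set $S'$,
\begin{equation}\label{eq:rel}
\sum_{v\in S^*}a_u(v\mid S')\ge1\qquad\text{if $u\in U^*$ is open at $S'$.}
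\end{equation}
At least $g$ targets of $U^*$ are open at $S$, and step 2(a) does not apply. So for some $z\in S^*$ the weights satisfy
\begin{equation}\label{eq:weights}
g/k\le\sum_{u\in U^*}w_u\le\sum_{u\in U}w_u<\Delta .
\end{equation}
Suppose that the trial for this $z$ closes fewer than $g/(2k)$ new targets. The weights are at most $1$, and they vanish on targets closed at $S$. Thus the open targets of $U^*$ have total weight more than $g/(2k)$ throughout the trial. By \eqref{eq:rel} and Lemma~\ref{lem:pot}, each step lowers $\sum_uw_u\varphi_u(S')$ by more than $g/(2k^2)$. The total decrease then exceeds $2\Lambda\Delta$. This is impossible, because the sum is nonnegative and starts below $2\Lambda\Delta$. Hence the guess is not rejected.

By \eqref{eq:weights}, $4k^2\Lambda\Delta/g>4k\Lambda\ge8$. So this use of step 2(b) adds at most $\frac92k^2\Lambda\Delta/g$ nodes. Let $g_1,\dots,g_J$ be the values of $g$ at the successive uses. They exceed $kR$ and satisfy $g_{i+1}\le(1-\frac1{2k})g_i$. Therefore
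\[
\sum_{i=1}^J\frac1{g_i}\le\frac1{kR}\sum_{j\ge0}\Bigl(1-\frac1{2k}\Bigr)^j=\frac2R .
\]
In total, step 2(b) adds at most $9k^2\Lambda\Delta/R=9kq\Lambda^2/R^2=9kR$ nodes.
\end{proof}

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that, for any SM-CA instance and any $0<\eps\le\min\{1,\Theta\}$, runs in time polynomial in the input size and $1/\eps$, and with probability at least $1-2^{-n}$ returns an $\eps$-feasible set of size at most
\[
\bigl(\Lambda+14\,q^{1/3}\Lambda^{2/3}\bigr)\OPT ,
\]
where $\Lambda$ is defined by \eqref{eq:Lambda}. The ratio is $\lceil\ln(4\Theta/\eps)\rceil$ when $q=0$. In general it is at most
\[
\ln(\Theta/\eps)+O\bigl(1+q^{1/3}\ln^{2/3}(2|U|/\eps)\bigr).
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg} for $k=1,\dots,\eta$ on the same sample. Among $U$ and the returned sets, output a smallest one whose $\eta$ smallest deficits sum to at most $\eps/2$. It is $\eps$-feasible by Lemma~\ref{lem:sample}. For every guess, each completed iteration of step 2 adds a new node, and a trial has at most $4R+1$ steps. The running time is therefore polynomial.

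For $k=\OPT$, the three steps add at most $k\Lambda+13kR+kR$ nodes. We check that this set passes the test. By \eqref{eq:Lambda}, $\lambda(1+q\Lambda)\le\eps/4$. If $q=0$, Lemma~\ref{lem:first} gives
\[
1+\sum_ud_u(S_1)/\lambda\le\prod_u\bigl(1+d_u(S_1)/\lambda\bigr)\le e,
\]
so the deficits sum to at most $(e-1)\eps/4<\eps/2$. If $q\ge1$, at least $\eta$ targets are closed after step 3. The final deficit of a closed target $u$ is at most $\min\{d_u(S_1),\lambda\}$. Since $\min\{x,1\}\le\log_2(1+x)$ for $x\ge0$, these deficits sum to at most $\lambda(1+q\Lambda)/\ln2<\eps/2$.

It remains to bound $\Lambda$. By minimality, $\Lambda<1+\ln(4\Theta/\eps)+\ln(1+q\Lambda)$. Using $\ln(1+q\Lambda)\le\ln|U|+\Lambda/2$ gives $\Lambda=O(\ln(2|U|/\eps))$. Using $\ln(1+x)\le3x^{1/3}$ gives $\Lambda\le\ln(\Theta/\eps)+3+3R$. The last bound of the theorem follows.
\end{proof}

\subsection{Hardness of SM-CA with $\eta<|U|$}\label{sec:hard}

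We now show that the exponent in Theorem~\ref{thm:alg} is optimal. In contrast to Theorem~\ref{thm:exact}, the activation probabilities in the hard instances are easy to compute.

\begin{theorem}\label{thm:hard}
Assume randomized ETH and fix $0<\delta\le1/8$. No randomized polynomial-time algorithm, given an SM-CA instance and an integer $k$, distinguishes the following cases with bounded error.
\begin{itemize}
\item \emph{Yes:} $\OPT\le k$.
\item \emph{No:} for every $S$ with $|S|\le k|U|^{1/3-\delta}$, fewer than $\delta\eta$ targets have $P_u(S)\ge\delta$.
\end{itemize}
This holds for acyclic networks with three layers, all thresholds equal to $1/2$, and $|U|\ge n^{1/(\ln\ln n)^{C}}$ for a constant $C=C(\delta)$.
\end{theorem}

We use the quasi-linear PCP theorem, in the form stated in \cite[Theorem 6]{dm}.

\begin{theorem}[\cite{bs,dinur}]\label{thm:pcp}
There are constants $0<\gamma<1$ and $B,c_0\ge1$, and a polynomial-time map with the following properties. It takes a 3-CNF formula with $m$ clauses to a 3-CNF formula $\Phi$ with $O(m\log^{c_0}m)$ clauses, in which each variable occurs in at most $B$ clauses. If the input is satisfiable, so is $\Phi$. Otherwise every assignment violates at least a $\gamma$ fraction of the clauses of $\Phi$.
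\end{theorem}

The notation in the rest of this subsection is independent of that in Section~\ref{sec:alg}.

\subsubsection{Walks that avoid prescribed blocks}

A \emph{check graph} is a finite simple graph in which each vertex $v$ has a \emph{block} $b(v)\in[k]$ and each edge $e$ has a set $c(e)\subseteq[k]$, subject to two conditions:
\begin{itemize}
\item for each edge $e=uv$, the blocks $b(u)$ and $b(v)$ are distinct elements of $c(e)$;
\item for distinct edges $e,e'$ at a vertex $v$, we have $c(e)\cap c(e')=\{b(v)\}$.
\end{itemize}
In particular, the neighbors of a vertex have distinct blocks. An edge $e$ \emph{meets} $F\subseteq[k]$ if $c(e)\cap F\ne\emptyset$. Vertices $u,v$ are \emph{$(\ell,f)$-linked} if, for every $F\subseteq[k]\setminus\{b(u),b(v)\}$ with $|F|\le f$, some walk from $u$ to $v$ of length at most $\ell$ has no edge that meets $F$.

\begin{lemma}\label{lem:linked}
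Fix a positive integer $L$, put $\ell=2^{200L+1}$, and let $D$ be sufficiently large in terms of $L$. Let $\Gamma$ be a nonempty check graph with minimum degree at least $D$ and at most $D^L$ vertices. For every integer $1\le f\le D^{1/3}$, there are $f$ vertices with distinct blocks that are pairwise $(\ell,f)$-linked.
\end{lemma}

\begin{proof}
Let $Z_0,Z_1,\dots$ be the simple random walk on $\Gamma$, with $Z_0$ chosen proportionally to degree. This walk is stationary and reversible. Let $H_i=H(Z_i\mid Z_0)$ be the conditional entropy, in natural units. Since $0\le H_i\le L\ln D$, telescoping gives some $j\in\{1,2,4,\dots,2^{200L-1}\}$ with
\[
H_{2j}-H_j\le(\ln D)/200 .
\]
We first prove that
\begin{equation}\label{eq:linked}
\Pr[Z_0\text{ and }Z_{2j}\text{ are not $(2j,f)$-linked}]\le1/25 .
\end{equation}
For each pair $u,v$ that is not $(2j,f)$-linked, fix a set $F(u,v)=F(v,u)$ that witnesses this. For all other pairs put $F(u,v)=\emptyset$. Let $\mathcal E$ be the event that one of the first $j$ edges of the walk meets $F(Z_0,Z_{2j})$. If the endpoints are not linked, one of the $2j$ edges meets this set. By reversibility, the probability in \eqref{eq:linked} is thus at most $2\Pr[\mathcal E]$.

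Let $\mu$ be the law of $(Z_0,\dots,Z_j,Z_{2j})$. Let $\nu$ be the law obtained by resampling the last coordinate given $Z_0$ alone, independently of $Z_1,\dots,Z_j$. By the Markov property and stationarity,
\[
\mathrm{KL}(\mu\,\|\,\nu)=H(Z_{2j}\mid Z_0)-H(Z_{2j}\mid Z_0,\dots,Z_j)=H_{2j}-H_j .
\]
Under $\nu$, condition on the first and last coordinates. This fixes $F$, with $b(Z_0)\notin F$, and the first $j$ steps still form a simple random walk. As long as no edge has met $F$, the block of the current vertex is outside $F$. Each element of $F$ then belongs to $c(e)$ for at most one edge $e$ at that vertex. So the next edge meets $F$ with probability at most $f/D$, and $\nu(\mathcal E)\le jf/D\le D^{-1/2}$.

The data processing inequality, applied to the indicator of $\mathcal E$, now gives
\[
\frac{\ln D}{200}\ge\mathrm{KL}(\mu\,\|\,\nu)\ge\mu(\mathcal E)\,\frac{\ln D}2-\ln2 .
\]
Hence $\mu(\mathcal E)\le1/50$ for large $D$, which proves \eqref{eq:linked}.

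Next, choose one stationary vertex and run $4f$ independent walks of length $j$ from it. Call their endpoints $y_1,\dots,y_{4f}$. By reversibility, each pair of endpoints has the law of $(Z_0,Z_{2j})$. Call an index $i$ \emph{bad} if there are at least $f$ indices $i'$ such that $y_i$ and $y_{i'}$ are not $(2j,f)$-linked. By \eqref{eq:linked} and Markov's inequality, each index is bad with probability at most $4/25$. So more than $3f$ indices are bad with probability less than $1/4$.

Neighbors of a vertex have distinct blocks, so $\Pr[b(Z_{2j})=b(Z_0)]\le1/D$. Two of the endpoints therefore share a block with probability at most $8f^2/D<1/2$. Fix an outcome in which all blocks are distinct and at least $f$ indices are not bad.

Let $y,y'$ be two endpoints whose indices are not bad, and let $F\subseteq[k]\setminus\{b(y),b(y')\}$ have size at most $f$. More than $2f$ endpoints are $(2j,f)$-linked to both $y$ and $y'$. One of them has its block outside $F$. Through it we get a walk from $y$ to $y'$ of length at most $4j\le\ell$ with no edge that meets $F$.
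\end{proof}

\subsubsection{The reduction}

Apply Theorem~\ref{thm:pcp} to a formula with $m$ clauses. Let $\Phi$ have $N$ variables and $M$ clauses. We delete unused variables, so $N\le3M$. If $N<\sqrt m$ we decide $\Phi$ by exhaustive search, so assume $N\ge\sqrt m$. All estimates below are for fixed $\delta$ and large $m$.

Fix the constants
\[
w=\lceil5/\delta\rceil,\quad r=\lceil2w/\delta\rceil,\quad L=\lceil2/\delta\rceil,\quad\ell=2^{200L+1},\quad\kappa=r\ell .
\]
Then put
\[
\alpha=\frac1{\lceil\ln^{c_0+1}N\rceil},\quad
t=\Bigl\lceil\alpha^{-3}\ln\frac4\gamma\Bigr\rceil,\quad
\beta=\frac{\gamma}{8Bt^2},\quad
T=\Bigl\lceil\alpha^{-\kappa}\ln\frac2\beta\Bigr\rceil,\quad
f=\max\{t,\kappa T\},
\]
\[
k=\bigl\lfloor\exp\bigl(\beta^2N/(8f)\bigr)\bigr\rfloor,\qquad
s=\lfloor k^{2-3\delta}\rfloor,\qquad k_0=\lceil k^{1-2\delta}\rceil .
\]
The numbers $1/\alpha,t,1/\beta,T,f$ are at most polylogarithmic in $N$. Thus $\ln k\ge N/(\ln N)^{O(1)}$, which gives $N\le k^\delta$ and $f\le k^{\delta/3}$. Also $\ln k\le\alpha N/8$.

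We make three random choices.

\emph{Blocks and labels.} For each block $i\in[k]$, form a set $X_i$ by including each variable independently with probability $\alpha$. For $I\subseteq[k]$ put $X(I)=\bigcap_{i\in I}X_i$, where $X(\emptyset)$ is the set of all variables. A \emph{label} of block $i$ is an assignment to $X_i$ that satisfies every clause whose variables all lie in $X_i$. Labels of different blocks are regarded as different objects.

\emph{Checks.} Draw $\lfloor k^2/\ln k\rfloor$ independent uniform $r$-subsets of $[k]$. Delete each one that shares two or more elements with an earlier one. The remaining sets are the \emph{checks}, and $\eta$ is their number. Two checks share at most one block.

\emph{Hash functions.} For each check $c$, independently choose a uniformly random function $h_c:\{0,1\}^{X(c)}\to[k]$. If $a$ is a label of a block in $c$, we write $h_c(a)$ for the value of $h_c$ on the restriction of $a$ to $X(c)$.

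The network has three layers. The first consists of the labels. The second has a \emph{relay} $(c,y,i)$ for each check $c$, value $y\in[k]$ and block $i\in c$. The third is the target set $U$, with a node $(c,y)$ of threshold $1/2$ for each check $c$ and each $y\in[k]$. A label $a$ of block $i$ has an edge of probability $1$ to the relay $(c,h_c(a),i)$ for every check $c\ni i$. Each relay $(c,y,i)$ has an edge of probability $1/r$ to $(c,y)$. The requirement is $\eta$. Note that $|U|=\eta k\le k^3$.

For a set $S$ of labels, call a block \emph{heavy} if more than $k^{1-\delta}$ of its labels lie in $S$, and \emph{light} otherwise. Let $Y_c(S)$ be the set of restrictions to $X(c)$ of those labels in $S$ that belong to light blocks of $c$.

\begin{lemma}\label{lem:random}
With probability $1-o(1)$, all of the following hold.
\begin{enumerate}
\item[(P1)] $|X_i|\le2\alpha N$ for every $i$.
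\item[(P2)] For any $t$ distinct blocks, all but at most $\gamma M/2$ clauses have all their variables in one of the corresponding sets $X_i$.
\item[(P3)] For any pairwise disjoint $I_1,\dots,I_T\subseteq[k]$, each of size at most $\kappa$, at most $\beta N$ variables lie outside $X(I_1)\cup\dots\cup X(I_T)$.
\item[(P4)] $\eta\ge k^2/(2\ln k)$. For every $A\subseteq[k]$ with $|A|\le k_0$, fewer than $k_0$ checks have at least $w$ blocks in $A$.
\item[(P5)] For every set $S$ of at most $s$ labels, fewer than $sN$ targets $(c,y)$ satisfy $|Y_c(S)\cap h_c^{-1}(y)|\ge w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(P1) By the Chernoff bound, the failure probability is at most $ke^{-\alpha N/3}=o(1)$.

(P2) Fix $t$ blocks. The expected number of clauses contained in none of their sets is at most $M(1-\alpha^3)^t\le\gamma M/4$. The choices made for different variables are independent, and those for one variable change this number by at most $B$. By McDiarmid's inequality and $M\ge N/3$, the number exceeds $\gamma M/2$ with probability at most $\exp(-\gamma^2N/(72B^2))$. There are at most $k^t\le\exp(\beta^2N/8)\le\exp(\gamma^2N/(512B^2))$ choices of blocks.

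(P3) Fix $I_1,\dots,I_T$. They are disjoint, so each variable lies outside the union with probability at most $(1-\alpha^\kappa)^T\le\beta/2$, independently of the other variables. By Hoeffding's inequality, the failure probability is at most $\exp(-\beta^2N/2)$. There are at most $(k+1)^{\kappa T}\le k^{2f}\le\exp(\beta^2N/4)$ choices of the sets.

(P4) Two random $r$-sets share at least two elements with probability at most $r^4/k^2$. So the expected fraction of deleted sets is at most $r^4/\ln k$, and Markov's inequality gives the first claim. For the second we may take $|A|=k_0$. A random $r$-set has at least $w$ elements in $A$ with probability at most $2^r(2k^{-2\delta})^w\le k^{-4}$. A union bound over $A$ and over $k_0$ of the drawn sets gives failure probability at most $k^{k_0}k^{2k_0}k^{-4k_0}=o(1)$.

(P5) Fix the blocks and the checks. The labels and the sets $Y_c(S)$ do not depend on the hash functions, and $|Y_c(S)|\le rk^{1-\delta}$. Fix $S$ and a set of $sN$ targets. For each of these targets $(c,y)$, choose $w$ distinct strings of $Y_c(S)$ that are to be mapped to $y$ by $h_c$. If one string is chosen for two targets with the same check, this cannot happen. Otherwise it happens with probability $k^{-wsN}$. So all $sN$ targets satisfy the inequality with probability at most
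\[
(rk^{1-\delta})^{wsN}k^{-wsN}\le(r^wk^{-5})^{sN}\le k^{-4sN}.
\]
There are at most $k^{3sN}$ sets of targets and at most $(k2^N+1)^s$ sets $S$. The failure probability is at most $\bigl((k2^N+1)/k^N\bigr)^s=o(1)$.
\end{proof}

\subsubsection{Analysis of the reduction}

The next lemma says that, when $\Phi$ is unsatisfiable, even a large set of labels contains few consistent pairs on distinct checks.

\begin{lemma}\label{lem:agree}
Suppose that $\Phi$ is unsatisfiable and that (P2) and (P3) hold. Let $\Gamma$ be a check graph whose vertices are at most $s$ labels, each with its own block. Suppose that for every edge $e$, the set $c(e)$ is a check and the two ends of $e$ agree on $X(c(e))$. Then $\Gamma$ has fewer than $sk^\delta$ edges.
\end{lemma}

\begin{proof}
Suppose not, and put $D=k^\delta$. Repeatedly deleting vertices of degree less than $D$ leaves a nonempty check graph of minimum degree at least $D$. It has at most $k^2\le D^L$ vertices. Since $t\le f\le D^{1/3}$, Lemma~\ref{lem:linked} gives $t$ labels of distinct blocks that are pairwise $(\ell,f)$-linked.

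Take two of these labels, $a$ and $a'$, with blocks $i$ and $i'$. We choose $T$ walks of length at most $\ell$ from $a$ to $a'$, one after another. Let $I_j$ be the union of the checks on the $j$th walk, with $i$ and $i'$ removed. Then $|I_j|\le\kappa$. As $\kappa T\le f$, we can choose the $j$th walk so that none of its edges meets $I_1\cup\dots\cup I_{j-1}$. The sets $I_j$ are then pairwise disjoint.

Let $x\in X_i\cap X_{i'}\cap X(I_j)$. Then $x\in X(c(e))$ for every edge $e$ of the $j$th walk. All labels on that walk therefore give $x$ the same value. By (P3), $a$ and $a'$ disagree on at most $\beta N$ variables of $X_i\cap X_{i'}$.

Call a variable \emph{disputed} if two of the $t$ labels give it different values. The number of clauses containing a disputed variable is at most $Bt^2\beta N=\gamma N/8\le3\gamma M/8$. Take a full assignment that agrees with each of the $t$ labels on its undisputed variables. It satisfies every clause that has no disputed variable and lies in one of the $t$ sets $X_i$. By (P2), it violates at most $\gamma M/2+3\gamma M/8<\gamma M$ clauses. This contradicts Theorem~\ref{thm:pcp}.
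\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The reduction stops if (P1) fails. Assume that (P1)--(P5) hold.

\emph{Size.} The network has $n\le k2^{2\alpha N}+(r+1)k^3=2^{O(\alpha N)}=2^{O(m/\log m)}$ nodes, and it is built in time $2^{O(\alpha N)}$. Also
\[
N/(\ln N)^{O(1)}\le\ln k\le\ln|U|\le\ln n\le N,
\]
so $|U|\ge n^{1/(\ln\ln n)^{O(1)}}$.

\emph{Completeness.} Suppose that $\Phi$ has a satisfying assignment. Seed its $k$ restrictions to $X_1,\dots,X_k$. For each check $c$, the $r$ seeds in its blocks agree on $X(c)$, so they have a common hash value $y$. All $r$ relays of $(c,y)$ are reached. This target is then reached with probability $1-(1-1/r)^r>1/2$. There is one such target per check, so $\OPT\le k$.

\emph{Soundness.} Suppose that $\Phi$ is unsatisfiable, and let $|S|\le k|U|^{1/3-\delta}$. Then $|S|\le s$, since $|U|\le k^3$. Let $S_0$ be the set of labels in $S$, and define heavy blocks with respect to $S_0$. We count the targets $u=(c,y)$ with $P_u(S)\ge\delta$.

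For at most $s$ of them, $S$ contains $u$ or a relay of $u$. For any other such $u$, the union bound shows that at least $\delta r\ge2w$ of its relays are reached from $S_0$. So at least $2w$ blocks of $c$ have a label $a\in S_0$ with $h_c(a)=y$. Pick one such label in each of these blocks. There are three cases.
\begin{enumerate}
\item \emph{The check $c$ has at least $w$ heavy blocks.} There are at most $s/k^{1-\delta}\le k_0$ heavy blocks. By (P4), this case covers at most $k_0k\le2k^{2-2\delta}$ targets.
\item \emph{Case 1 fails, and the picked labels have distinct restrictions to $X(c)$.} At least $w$ of them are in light blocks, so $|Y_c(S_0)\cap h_c^{-1}(y)|\ge w$. By (P5), this case covers fewer than $sN$ targets.
\item \emph{Two picked labels have the same restriction to $X(c)$.} For each target in this case, join one such pair by an edge $e$, and put $c(e)=c$. A label $a$ and a check $c$ determine the target $(c,h_c(a))$. Distinct edges at $a$ thus carry distinct checks, and these intersect exactly in the block of $a$. In particular there are no parallel edges, and we obtain a check graph. By Lemma~\ref{lem:agree}, this case covers fewer than $sk^\delta$ targets.
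\end{enumerate}
The total is at most $s+2k^{2-2\delta}+sN+sk^\delta\le5k^{2-2\delta}$. By (P4), this is less than $\delta\eta$.

A polynomial-time algorithm that distinguishes the two cases would therefore decide the original formula with bounded error in time $2^{o(m)}$.
\end{proof}

The lower bound in terms of $q$ persists when every node is a target, which is the setting of the approximation theorem of \cite{shan}.

\begin{corollary}\label{cor:all}
Assume randomized ETH, and fix $\delta>0$ and $C'>0$. On instances with $U=V$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a $\frac14$-feasible set of size at most $(q+1)^{1/3-\delta}(\ln n)^{C'}\OPT$.
\end{corollary}

\begin{proof}
Choose a rational $0<\delta'\le\min\{\delta/2,1/8\}$. Take an instance of Theorem~\ref{thm:hard} for $\delta'$, with $n_0$ nodes, target set $U_0$ and requirement $\eta_0$. Put $q=|U_0|-\eta_0$. Add a node $z$ with an edge of probability $\delta'/n_0$ to every old node outside $U_0$. Give threshold $\delta'/n_0$ to those nodes and to $z$. Make all $n=n_0+1$ nodes targets, and set $\eta=n-q$.

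In the Yes case, adding $z$ to the old solution shows that $\OPT\le k+1$.

In the No case, let $S$ be $\frac14$-feasible. At least $\eta_0$ nodes of $U_0$ are then reached with probability at least $1/4$. Some edge leaving $z$ is live with probability at most $\delta'$. So in the old network $S\setminus\{z\}$ reaches each of these nodes with probability at least $1/4-\delta'\ge\delta'$. Hence $|S|>k|U_0|^{1/3-\delta'}$.

We have $q+1\le|U_0|$, and $|U_0|$ grows faster than every power of $\ln n$. The size of the output would therefore distinguish the two cases.
\end{proof}

\subsection{IM-CA with an enlarged budget}\label{sec:im}

Shan et al.\ \cite{shan} show that IM-CA is NP-hard to approximate within a nearly linear factor. Our results determine the exponent of the extra budget needed to match its optimum.

\begin{corollary}
Let $\rho^*$ be the optimum of an IM-CA instance with budget $k$, and let $0<\eps\le\min\{1,\Theta\}$. In randomized time polynomial in the input size and $1/\eps$, one can find $O(k|U|^{1/3}\ln(2|U|/\eps))$ seeds that are $\eps$-feasible for $\eta=\rho^*$. Under randomized ETH, for fixed $0<\delta\le1/8$, no randomized polynomial-time algorithm can guarantee at most $k|U|^{1/3-\delta}$ seeds that reach at least $\delta\rho^*$ targets with probability at least $\delta$ each, even when all thresholds are $1/2$.
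\end{corollary}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:alg} for every $\eta$, on one sample. Return the output for the largest $\eta$ at which it meets the size bound. The value $\eta=\rho^*$ qualifies, and $\eps$-feasibility is preserved when $\eta$ decreases.

For the second claim, $\rho^*\ge\eta$ in the Yes case of Theorem~\ref{thm:hard}. The probabilities $P_u(S)$ in those networks can be computed exactly in polynomial time. Evaluating the output would thus distinguish the two cases.
\end{proof}

\section{Conclusion and Future Work}\label{sec:end}

With a small total error in the thresholds, SM-CA can be approximated within $\tilde O((q+1)^{1/3})$, where $q$ is the number of targets that may be left out. Under randomized ETH no smaller exponent is possible. With no error, no ratio $n^{1-\delta}$ is possible unless $\mathrm P=\mathrm{NP}$.

The lower bound is tight in terms of $q$ and $|U|$, but its networks have superpolynomially more nodes than targets. It therefore leaves open whether the bound $\tilde O(n^{1/3})$ is optimal in terms of $n$ alone. The reduction also relies on the relay layer, so a smaller exponent may be possible on bipartite networks. Finally, we have not optimized the running time or compared the algorithm experimentally with the heuristics of \cite{shan}.

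\end{document}
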